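\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\def\ep{\varepsilon}
\def\Om{\Omega}
\def\la{\lambda}
\def\RR{\mathbb R}
\def\E{\mathcal E}
\def\M{\mathscr M}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\title[Optimal coefficients with measure data]{Optimal coefficients with measure data:\\ the sharp condition on the cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal compliance problem for $-\dive(a\nabla u)=f$ with zero boundary values on a bounded open subset of $\RR^d$, $d\ge2$. The source $f$ is a finite measure, and the coefficient has a convex cost $\psi$ with $\psi(s)/s\to k\in(0,\infty)$. We prove that an optimal coefficient exists in $L^1$ for every $f$ if and only if $\int^\infty(k-\psi'(s))^{(d-1)/2}\,ds=\infty$. When the integral converges, a short dipole is a counterexample. For strictly convex $\psi$ we also bound from above and from below the largest possible measure of the level sets of the optimal density. The two bounds agree up to constant factors in the value and in the level.
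\end{abstract}

\maketitle

\section{Introduction}

A coefficient which minimizes the compliance of an elliptic equation need not be a function, since it may concentrate on a set of zero Lebesgue measure. Whether this happens depends on the price $\psi(s)$ of the material with conductivity $s$. Buttazzo, Casado-D\'iaz and Maestre prove in \cite[Theorems 2.1 and 2.2]{BCM} that, as soon as some coefficient has finite energy, an optimal one exists in $L^1$ if $\psi$ is superlinear, and among measures if $\psi$ grows linearly. Here we determine how far the first statement extends when the source is an arbitrary finite measure. The dividing line lies inside the class of costs with linear growth, and it depends on the dimension.

Section \ref{sres} contains the statements and their relation to earlier work. The main a priori estimate is proved in Section \ref{sgrad}. Sections \ref{sex} and \ref{snon} treat the two sides of the threshold, and Section \ref{slev} the summability of the optimal coefficient.

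\subsection{Position of the problem}
Let $\Om\subset\RR^d$, $d\ge2$, be a nonempty bounded open set; no regularity of $\partial\Om$ is required. The cost $\psi:[0,\infty)\to[0,\infty]$ is always convex and lower semicontinuous, with
\[
\lim_{s\to+\infty}\frac{\psi(s)}s=k\in(0,\infty).
\]
We write $\psi'$ for its right derivative, with $\psi'=-\infty$ where $\psi=+\infty$, and we fix a point $s_0>0$ in the interior of $\{\psi<\infty\}$. Strict convexity is understood on $\{\psi<\infty\}$.

The source $f$ is a finite signed measure on $\Om$, with total variation $\|f\|$. The admissible coefficients form the class $\M(\Om)$ of finite nonnegative measures on $\Om$, written as $\mu=a\,dx+\mu^s$ with $\mu^s$ singular. Following \cite{BCM}, \cite{BGL}, we call \emph{optimal coefficient} a maximizer in $\M(\Om)$ of
\[
\E(\mu)=\inf_{v\in C^1_c(\Om)}\Big\{\frac12\int_\Om|\nabla v|^2\,d\mu-\int_\Om v\,df\Big\}-\frac12\int_\Om\psi(a)\,dx-\frac k2\,\mu^s(\Om).
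\]
A maximizer exists by the direct method. We ask whether one can take $\mu^s=0$, and how large $a$ can be.

\section{The threshold and the auxiliary problem}\label{sres}

The first question is decided by the condition
\begin{equation}\label{cond}
\int_{s_0}^{+\infty}\big(k-\psi'(s)\big)^{\frac{d-1}2}\,ds=+\infty .
\end{equation}

\begin{Thm}\label{T1}
{\rm(i)} If \eqref{cond} holds, then for every finite measure $f$ there is an optimal coefficient in $L^1(\Om)$. If $\psi$ is also strictly convex, this is the only optimal coefficient in $\M(\Om)$.

{\rm(ii)} If \eqref{cond} fails, then for every $P\in\Om$ and every $Q\ne P$ close enough to $P$, the problem with $f=\delta_P-\delta_Q$ has no optimal coefficient in $L^1(\Om)$.
\end{Thm}

When $\psi$ is strictly convex, all optimal coefficients have the same absolutely continuous part $a_f\,dx$ (Lemma \ref{Laux}). Its size is governed by the nondecreasing function
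\[
G(s)=\int_{s_0}^s\big(\psi'(s)-\psi'(r)\big)^{\frac{d-1}2}\,dr ,
\]
whose limit at infinity is the integral in \eqref{cond}. The next result holds on both sides of the threshold.

\begin{Thm}\label{T2}
Let $\psi$ be strictly convex. There are $c,C>0$, depending only on $\psi$, $s_0$ and $\Om$, such that for all large $s$
\[
\frac{c}{s\,G(s)^{1/(d-1)}}\ \le\ \sup_{\|f\|\le1}\big|\{a_f\ge s\}\big|\ \le\ \frac{C}{s\,G(s/4)^{1/(d-1)}} .
\]
\end{Thm}

\begin{Cor}\label{Cpow}
Let $\psi$ be strictly convex and satisfy $c_1s^{-\gamma}\le k-\psi'(s)\le c_2s^{-\gamma}$ for large $s$, where $c_1,c_2>0$ and $0<\gamma<2/(d-1)$. Set
\[
p=\frac d{d-1}-\frac\gamma2 .
\]
For every finite measure $f$ the optimal coefficient belongs to the weak space $L^{p,\infty}(\Om)$. There is a finite measure $f$ for which it belongs to no $L^r(\Om)$ with $r>p$.
\end{Cor}

\begin{Exa}
For $d=3$, condition \eqref{cond} says that $ks-\psi(s)\to+\infty$, that is, the graph of $\psi$ has no asymptote at infinity. The cost $\sqrt{1+s^2}$ satisfies \eqref{cond} only for $d=2$. The cost $s-\log(1+s)$ satisfies it exactly for $d\le3$, and $p=3/2$ for $d=2$. The cost $(\sqrt s-1)^2$ satisfies it exactly for $d\le5$, and $p=5/4$ for $d=3$.
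\end{Exa}

\begin{Rem}
For $\psi(s)=ks$ the optimal coefficient is a transport density \cite{BB}. A short dipole then produces a measure on a segment, while summable sources produce summable densities (see \cite{DEP}). For general convex costs, optimality conditions which allow a singular part are derived in \cite{BGL}.

The closest results known to us concern $\psi(s)=s+1/s-2$, for which \eqref{J} below is the electrostatic Born--Infeld action. For $d=2$ its Euler--Lagrange equation is solved in \cite{KM} for finite sums of Dirac masses. This is extended in \cite[Theorem 1.10]{BIMM} to finite measures which are locally in $L^2$ outside a compact set of zero length. For $d\ge3$, \cite[Corollary 1.9]{BIMM} gives a counterexample made of a dipole and a function; see also \cite{DM} on light rays in this model. For this cost \eqref{cond} holds exactly when $d=2$. Solvability for arbitrary point charges in the whole of $\RR^3$ is asserted in \cite{Ki}. We do not treat the whole space, but by Theorem \ref{T1}(ii) the analogous statement in a bounded domain is false.
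\end{Rem}

\begin{Rem}
We do not decide whether $L^{p,\infty}$ can be replaced by $L^p$ in Corollary \ref{Cpow}. Nor do we decide whether \emph{every} optimal coefficient is integrable under \eqref{cond} when $\psi$ is not strictly convex.
\end{Rem}

Replacing $(\psi,f)$ by $(\psi/k,f/\sqrt k)$, we assume from now on that $k=1$. This is harmless for Theorem \ref{T2}, whose proof works with any fixed bound on $\|f\|$.

The conjugate $h(t)=\sup_{s\ge0}\{st-\psi(s)\}$ is convex and nondecreasing, finite for $t<1$ and infinite for $t>1$. Let $m$ be its right derivative, with $m=+\infty$ on $[1,\infty)$. For $t<1$ and $r\ge0$,
\begin{equation}\label{inv}
t>\psi'(r)\ \Longrightarrow\ m(t)>r\ \Longrightarrow\ t\ge\psi'(r).
\end{equation}
For a nondecreasing function $b\ge0$ we set
\[
\Gamma_b(t)=\int_{\{y\in\RR^{d-1}:\ |y|<1/2\}}b(t-|y|^2)\,dy,\qquad\Gamma=\Gamma_m .
\]
Let $\omega$ be the volume of the unit ball of $\RR^{d-1}$. By \eqref{inv} and the layer cake formula,
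\begin{equation}\label{cake}
\Gamma(t)=\omega\int_0^\infty\min\Big\{\frac14,\big(t-\psi'(r)\big)_+\Big\}^{\frac{d-1}2}dr,\qquad t\le1 .
\end{equation}
Hence $\Gamma(t)\uparrow\Gamma(1)$ as $t\uparrow1$, and \eqref{cond} is equivalent to $\Gamma(1)=+\infty$.

Let $X$ be the space of Lipschitz functions on $\RR^d$ which vanish outside $\Om$. The auxiliary problem of \cite{BCM}, \cite{BGL} is the minimization on $X$ of
\begin{equation}\label{J}
J(v)=\frac12\int_\Om h(|\nabla v|^2)\,dx-\int_\Om v\,df .
\end{equation}
Note that if $a\in\partial h(|\xi|^2)$, then $a\xi$ is a subgradient of $\frac12h(|\cdot|^2)$ at $\xi$.

We approximate \eqref{J} by smooth problems. Call $b\in C^\infty([0,\infty))$ \emph{regular} if it is positive and nondecreasing, and $b(t)-t^d$ is constant for large $t$. Put
\[
A_b(\xi)=b(|\xi|^2)\,\xi,\qquad q=2d+2 .
\]
The eigenvalues of $DA_b(\xi)$ are comparable to $(1+|\xi|)^{q-2}$. Functions in $W_0^{1,q}$ are extended by zero, and they are continuous because $q>d$. Choose regular functions $m_n$ such that
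\begin{equation}\label{mn}
\begin{aligned}
&m_n(t)\ge\min\{m(t),n\}\quad(t\ge0),\qquad m_n(t)\ge t^d\quad(t\ge2),\\
&m_n(t)\le\min\{m(t+n^{-2}),n\}+1/n\quad(0\le t\le1).
\end{aligned}
\end{equation}
For instance, take a one-sided mollification of $\min\{m,n\}+1/n$, and add a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $t^d$ on $[2,\infty)$. We have $m_n\to m$ pointwise on $[0,1)$. Let $u_n\in W_0^{1,q}(\Om)$ be the solution of
\[
-\dive\sigma_n=f\ \text{ in }\Om,\qquad\sigma_n=a_n\nabla u_n,\qquad a_n=m_n(|\nabla u_n|^2).
\]
The following lemma is the duality of \cite{BGL}, in the form we need.

\begin{Lem}\label{Laux}
{\rm(i)} The sequence $u_n$ is bounded in $W^{1,q}_0(\Om)$. Along a subsequence, not relabelled, it converges uniformly to a minimizer of $J$, and $\E(a_n)\to\sup\E=\min J$.

{\rm(ii)} If $u$ minimizes $J$ and $\mu=a\,dx+\mu^s$ is optimal, then $a\in\partial h(|\nabla u|^2)$ a.e. If moreover $\mu^s=0$, then $\int a\nabla u\cdot\nabla\varphi\,dx=\int\varphi\,df$ for all $\varphi\in X$.

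{\rm(iii)} If $\psi$ is strictly convex, then $a=m(|\nabla u|^2)$ a.e. in {\rm(ii)}. In this case, if some optimal coefficient belongs to $L^1(\Om)$, it is the only one.
\end{Lem}

\begin{proof}
Given $v\in X$, mollifying $\sign(v)(|v|-1/j)_+$ gives $v_j\in C^1_c(\Om)$ such that $v_j\to v$ uniformly, $\nabla v_j\to\nabla v$ a.e. and $|\nabla v_j|\le\|\nabla v\|_\infty$. Therefore
\begin{equation}\label{weak}
\E(\mu)\le\frac12\int_\Om\big(a|\nabla v|^2-\psi(a)\big)dx-\int_\Om v\,df-\frac{1-\|\nabla v\|_\infty^2}2\,\mu^s(\Om).
\end{equation}
Since $J(v)<\infty$ forces $|\nabla v|\le1$, Fenchel's inequality gives $\sup\E\le\inf J$.

Let $h_n(t)=h(0)+\int_0^tm_n$, and define $J_n$ by \eqref{J} with $h_n$ in place of $h$. Then $u_n$ minimizes $J_n$, so it is bounded in $W_0^{1,q}(\Om)$ by \eqref{mn}. Let $u$ be the weak and uniform limit of a subsequence. For $n\ge N$ we have $h_n(t)\ge h(0)+\int_0^t\min\{m,N\}$. Lower semicontinuity, followed by monotone convergence as $N\to\infty$, gives $J(u)\le\liminf J_n(u_n)\le J(0)$. In particular $u\in X$.

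By \eqref{mn}, $h_n\le h+2/n$ on $[0,1]$. For large $n$ we have $a_n\ge m(0)$, and so
\[
\psi(a_n)=\sup_{0\le t\le1}\{a_nt-h(t)\}\le a_n|\nabla u_n|^2-h_n(|\nabla u_n|^2)+\frac2n .
\]
The equation for $u_n$ now yields
\[
\E(a_n)\ge\frac12\int_\Om\big(a_n|\nabla u_n|^2-\psi(a_n)\big)dx-\int_\Om u_n\,df\ge J_n(u_n)-\frac{|\Om|}n,
\]
which proves (i).

In (ii) we have $\E(\mu)=J(u)$, so equality holds in \eqref{weak} for $v=u$, and a.e. in Fenchel's inequality. If $\mu^s=0$, then $u$ minimizes the right-hand side of \eqref{weak} on $X$, which gives the equation.

If $\psi$ is strictly convex, then $\partial h(t)=\{m(t)\}$ for $t<1$ and $\partial h(1)=\emptyset$, so $a=m(|\nabla u|^2)$. Suppose that $a\,dx$ and $a\,dx+\mu^s$ are both optimal. Take $v=\theta u$ in \eqref{weak}, with $0<\theta<1$, and use $\int u\,df=\int a|\nabla u|^2dx$. This gives $(1+\theta)\mu^s(\Om)\le(1-\theta)\int a|\nabla u|^2dx$, and letting $\theta\to1$ we get $\mu^s=0$.
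\end{proof}

\section{Gradient estimates for bounded sources}\label{sgrad}

Fix an open ball $B\supset\overline\Om$. In this section $b$ is regular, $\la,M>0$, and
\begin{equation}\label{eqw}
w\in W^{1,q}_0(B),\qquad-\dive A_b(\nabla w)=g\ \text{ in }B,\qquad\|g\|_\infty\le\la,\quad\|g\|_1\le M .
\end{equation}
We need estimates whose constants do not depend on $b$. The first one comes from the classical two-point maximum principle (see \cite{IL}, \cite{AC}).

\begin{Lem}\label{Ltwo}
We have $|A_b(\nabla w)|\le4\la\diam B$ a.e. Moreover, if for some $t\ge1/4$ and $\rho>0$
\begin{equation}\label{gap}
|w(x)-w(y)|\le\sqrt t\,\rho\qquad\text{for all }x,y\in\RR^d\text{ with }|x-y|=\rho,
\end{equation}
then $b(|\nabla w|^2)\le b(t)+4\la\rho$ a.e.
\end{Lem}

\begin{proof}
If we mollify $g$, the corresponding solutions converge to $w$ in $W^{1,q}_0(B)$, hence uniformly, and they satisfy \eqref{gap} with numbers tending to $t$. So we may assume that $g$ is smooth. Then $w\in C^2(B)$, by interior $C^{1,\alpha}$ regularity \cite{To} and Schauder theory.

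Assume \eqref{gap}, and let $\kappa(r)=b(r^2)r$. Define $\Phi$ on $[0,\rho]$ by
\[
\Phi(0)=0,\qquad\kappa(\Phi'(r))=\kappa(\sqrt t)+2\la(\rho-r).
\]
It is smooth and concave, and $\Phi'\ge\sqrt t$. Let $y\in\partial B$, with inner normal $e$. The function $\Phi((x-y)\cdot e)$ solves the equation with source $2\la$ in the slab $0<(x-y)\cdot e<\rho$. Where $(x-y)\cdot e=\rho$ we have $|w(x)|=|w(x)-w(x-\rho e)|\le\Phi(\rho)$. By comparison in the intersection of $B$ with the slab,
\begin{equation}\label{bdry}
|w(x)|\le\Phi(|x-y|)\le2\Phi(|x-y|/2)\qquad\text{if }y\in\partial B,\ |x-y|\le\rho .
\end{equation}

Suppose that $w(x)-w(y)-2\Phi(|x-y|/2)$ has a positive maximum over the pairs $x,y\in\overline B$ with $|x-y|\le\rho$. By \eqref{gap} and \eqref{bdry}, at a maximum point $x,y\in B$ and $0<|x-y|<\rho$. Write $x-y=2re$ with $|e|=1$, $r>0$. Then $\nabla w(x)=\nabla w(y)=\Phi'(r)e$. Put $H=D^2w(x)-D^2w(y)$. Variations of $(x,y)$ in the directions $(\zeta,\zeta)$ give $H\le0$, and the direction $(e,-e)$ gives $He\cdot e\le2\Phi''(r)$. The matrix $DA_b(\Phi'(r)e)$ has the eigenvalue $\kappa'(\Phi'(r))$ on $e$, and a positive eigenvalue on $e^\perp$. Hence
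\[
-2\la\le g(y)-g(x)=DA_b(\Phi'(r)e):H\le2(\kappa\circ\Phi')'(r)=-4\la,
\]
a contradiction. Thus $|\nabla w|\le\Phi'(0)$, that is, $\kappa(|\nabla w|)\le\kappa(\sqrt t)+2\la\rho$. Dividing by $\sqrt t\ge1/2$ at the points where $|\nabla w|\ge\sqrt t$, we obtain the second assertion.

For the first one, repeat the argument with $t=0$ and $\rho=2\diam B$. Assumption \eqref{gap} is then not needed, since $\overline B$ does not meet the far face of the slab and contains no two points at distance $\rho$.
\end{proof}

The next lemma is the source of the exponent $(d-1)/2$. A long segment on which $w$ has almost maximal slope forces a large flux through a cylinder around it.

\begin{Lem}\label{Ltube}
Assume $|\nabla w|^2\le T\le2$ a.e. Let $t<T$ and $t_*=T-8(T-t)\ge1/2$. If $\rho^{d-1}\Gamma_b(t_*)\ge8^{d+1}M$, then \eqref{gap} holds.
\end{Lem}

\begin{proof}
Otherwise, with $\ell=\rho/4$ and in suitable coordinates $(x_1,x')\in\RR\times\RR^{d-1}$, we have $w(2\ell,0)-w(-2\ell,0)\ge4\ell\sqrt t\ge4\ell t/\sqrt T$. Since $w$ is $\sqrt T$-Lipschitz,
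\[
w(\ell,x')-w(-\ell,x')\ge\frac{4\ell t}{\sqrt T}-2\sqrt T\Big(\ell+\frac{|x'|^2}{2\ell}\Big).
\]
Also $0\le T-|\nabla w|^2\le2\sqrt T(\sqrt T-\partial_1w)$. So, for a.e. $x'$, the mean of $T-|\nabla w|^2$ over $|x_1|<\ell$ is at most $4(T-t)+T|x'|^2/\ell^2$. By Markov's inequality,
\[
|\nabla w|^2\ge t_*-|2x'/\ell|^2
\]
on at least half of this interval. For $|x'|<\ell/4$ the right-hand side exceeds $1/4$. On the cylinder $K=\{|x_1|<\ell,\ |x'|<\ell/4\}$ we thus have
\[
\int_Kb(|\nabla w|^2)|\nabla w|^2dx\ge\frac\ell4\Big(\frac\ell2\Big)^{d-1}\Gamma_b(t_*)\ge4\rho M .
\]
On $K$ the values of $w$ lie in $I=(w(0)-\rho,w(0)+\rho)$. Testing \eqref{eqw} with $\int_0^{w}1_I(r)\,dr$ shows that the left-hand side is at most $2\rho M$, a contradiction.
\end{proof}

The two lemmas combine into a nonlinear version of the estimate $\|\nabla w\|_\infty\le C\|g\|_\infty^{1-1/d}\|g\|_1^{1/d}$ for the Laplacian. Since $b$ may grow irregularly, we first have to select a level at which they can be applied.

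\begin{Pro}\label{Pgrad}
There is $c_0=c_0(d)>0$ with the following property. Let $3/4\le t_0<1$, $s=b(t_0)$, and assume
\[
b(1)>2s,\qquad\la\le c_0\,s\,\big(\Gamma_b(t_0)/M\big)^{\frac1{d-1}} .
\]
Then the solution of \eqref{eqw} satisfies $b(|\nabla w|^2)\le2s$ a.e.
\end{Pro}

\begin{proof}
Define $\ep>0$ by $\Gamma_b(t_0)=2\omega s(2\ep)^{(d-1)/2}$. Since $\Gamma_b(t_0)\le2^{1-d}\omega s$, we have $\ep\le1/8$. Moreover,
\begin{align*}
\Gamma_b(t_0-\ep)&\ge\int_{\{\ep<|y|^2<1/8\}}b(t_0-2|y|^2)\,dy\\
&\ge2^{-\frac{d-1}2}\Big(\Gamma_b(t_0)-\omega s(2\ep)^{\frac{d-1}2}\Big)=\omega s\,\ep^{\frac{d-1}2}.
\end{align*}
Also $\Gamma_b(t_0+r)\ge\omega s\,r^{(d-1)/2}$ for $0\le r\le1/4$. Distinguishing the cases $r\le2\ep$ and $r>2\ep$, we deduce
\begin{equation}\label{grow}
\Gamma_b(t_0-\ep+r)\ge\omega s\,(r/2)^{\frac{d-1}2},\qquad0\le r\le1/2 .
\end{equation}

Set $\theta=16/15$ and, for $j\ge0$,
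\[
t_j=t_0-\ep+\ep\theta^j,\qquad\beta_j=s\,(2-\theta^{-j/2}).
\]
We have $b(t_0)=\beta_0$. Let $j\ge0$ be the first index with $b(t_{j+1})>\beta_{j+1}$. Then $b(t_j)\le\beta_j<2s$, so $t_j<1$. Hence $\ep\theta^{j+1}\le2/5$ and $t_{j+1}\le2$. The number
\[
t_*=t_{j+1}-8(t_{j+1}-t_j)=t_0-\ep+\ep\theta^{j+1}/2
\]
exceeds $1/2$. By \eqref{grow} there is $C_1=C_1(d)$ such that
\begin{equation}\label{rho}
\rho=C_1\theta^{-j/2}\big(M/\Gamma_b(t_0)\big)^{\frac1{d-1}}\qquad\text{satisfies}\qquad\rho^{d-1}\Gamma_b(t_*)\ge8^{d+1}M .
\end{equation}

Choose $t'\in(t_j,t_{j+1})$ with $b(t')>\beta_{j+1}$. Take a regular $\tilde b\ge b$ such that $\tilde b=b$ on $[0,t']$ and $\tilde b(t_{j+1})\sqrt{t_{j+1}}>4\la\diam B$. Let $\tilde w$ solve \eqref{eqw} with $\tilde b$ and the same $g$. The first part of Lemma \ref{Ltwo} gives $|\nabla\tilde w|^2\le t_{j+1}$. By \eqref{rho} and Lemma \ref{Ltube}, $\tilde w$ satisfies \eqref{gap} with $t=t_j$. Now fix $c_0$ by $4C_1c_0=1-\theta^{-1/2}$. The second part of Lemma \ref{Ltwo} gives
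\[
\tilde b(|\nabla\tilde w|^2)\le b(t_j)+4\la\rho\le\beta_j+4C_1c_0\,s\,\theta^{-j/2}=\beta_{j+1}.
\]
Thus $|\nabla\tilde w|^2<t'$, so $\tilde w$ also solves the equation with $b$. By uniqueness $\tilde w=w$, and $b(|\nabla w|^2)\le\beta_{j+1}<2s$.
\end{proof}

\section{Existence of an integrable optimal coefficient}\label{sex}

We begin with a standard consequence of Kato's truncation argument.

\begin{Lem}\label{LK}
Let $V\subset B$ be open, $z\in W_0^{1,q}(V)$, and let $S\in L^{q'}(V)^d$ be such that $\nu=-\dive S$ is a finite measure in $V$. Assume that $S\cdot\nabla z\ge0$ a.e. and that $S=0$ a.e. on $\{z=0\}$. Then $\int_V\sign z\,d\nu\ge0$, and
\[
\Big|\int_VS\cdot\nabla\eta\,dx\Big|\le2\|\eta\|_\infty\,|\nu|(\{z\ne0\})\qquad\text{for all }\eta\in W^{1,q}(B).
\]
\end{Lem}

\begin{proof}
Let $z_\ep=\max\{-1,\min\{z/\ep,1\}\}$. Testing with $z_\ep$ gives
\[
0\le\int_VS\cdot\nabla z_\ep\,dx=\int_Vz_\ep\,d\nu\le|\nu|(\{z\ne0\}).
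\]
Testing with $\eta|z_\ep|$ gives
\[
\int_V|z_\ep|\,S\cdot\nabla\eta\,dx=\int_V\eta|z_\ep|\,d\nu-\int_V\eta\,\sign z\ S\cdot\nabla z_\ep\,dx .
\]
Each term on the right has modulus at most $\|\eta\|_\infty|\nu|(\{z\ne0\})$. It remains to let $\ep\to0$.
\end{proof}

We now modify $u_n$ on a small set so that its source becomes bounded. For the Laplacian this is a form of partial balayage, and a variational construction of this kind is used for equations of $p$-Laplace type in \cite[Section 4]{DKM}. What is specific here is the bound supplied by Proposition \ref{Pgrad}.

\begin{Pro}\label{Pdec}
Let $M>0$, $\|f\|\le M$, and let $3/4\le t<1$ satisfy $\Gamma(t)>0$. Set
\begin{equation}\label{lam}
s=m(t),\qquad\la=c_0\,s\,\Big(\frac{\Gamma(t)}{10M}\Big)^{\frac1{d-1}} .
\end{equation}
For all large $n$ there is $w_n\in W_0^{1,q}(B)$ with the following properties. The field $\tau_n=A_{m_n}(\nabla w_n)$ has bounded divergence in $B$, with $\|\dive\tau_n\|_1\le10M$. With $E_n=\{u_n\ne w_n\}$,
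\begin{gather}
|E_n|\le2M/\la,\qquad m_n(|\nabla w_n|^2)\le3s,\qquad|\nabla w_n|\le1,\label{dec1}\\
\Big|\int_B(\sigma_n-\tau_n)\cdot\nabla\eta\,dx\Big|\le8M\|\eta\|_\infty\qquad\text{for all }\eta\in W^{1,q}(B).\label{dec2}
\end{gather}
\end{Pro}

\begin{proof}
Extend $\sigma_n$ by zero, so that $\sigma_n=A_{m_n}(\nabla u_n)$ in $B$. Lemma \ref{LK} with $V=\Om$, $z=u_n$, $S=\sigma_n$ shows that $\nu_n=-\dive\sigma_n$ is a measure in $B$, with $\|\nu_n\|\le2M$. Let $w_n$ minimize
\[
\int_B\Big(\frac12h_n(|\nabla w|^2)+\la|w-u_n|\Big)dx,\qquad w\in W^{1,q}_0(B),
\]
where $h_n'=m_n$ as before. Then $g_n=-\dive\tau_n$ satisfies $|g_n|\le\la$, and $g_n=\la\sign(u_n-w_n)$ a.e. on $E_n$.

Apply Lemma \ref{LK} with $V=B$, $z=u_n-w_n$, $S=\sigma_n-\tau_n$ and $\nu=\nu_n-g_n\,dx$. Its first assertion gives $\la|E_n|\le2M$. Hence $|\nu|(E_n)\le4M$, and the second assertion gives \eqref{dec2}. It follows that $\|g_n\|_1\le2M+8M$.

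For large $n$ we have $s\le m_n(t)\le3s/2$, $\Gamma_{m_n}(t)\ge\Gamma(t)$ and $m_n(1)\ge n>3s$. Proposition \ref{Pgrad}, with $10M$ in place of $M$, gives the last two bounds in \eqref{dec1}.
\end{proof}

This controls the measure of the set where $\sigma_n$ is large. Near the threshold that is not enough for equi-integrability, and we use Lemma \ref{Ltube} a second time.

\begin{proof}[Proof of Theorem \ref{T1}{\rm(i)}]
Fix $M>\|f\|$ and $\rho>0$. We use Proposition \ref{Pdec}, letting first $n\to\infty$ and then $t\uparrow1$. Since $\Gamma(1)=+\infty$, the numbers in \eqref{lam} satisfy
\begin{equation}\label{lim}
s\to\infty,\qquad s/\la\to0\qquad\text{as }t\uparrow1 .
\end{equation}

Choose $t_1\in(15/16,1)$ such that $\rho^{d-1}\Gamma(1-8(1-t_1))\ge10\cdot8^{d+1}M$, and put $\delta=1-\sqrt{t_1}$. This number does not depend on $t$ or $n$. For large $n$, Lemma \ref{Ltube} with $T=1$ gives $|w_n(x)-w_n(y)|\le(1-\delta)\rho$ whenever $|x-y|=\rho$. Cutting an arbitrary segment into pieces of length $\rho$ and a shorter remainder, we get
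\[
|w_n(x)-w_n(y)|\le(1-\delta)|x-y|+\delta\rho\qquad\text{for all }x,y\in\RR^d .
\]
So $v_n(x)=\inf_y\{w_n(y)+(1-\delta)|x-y|\}$ satisfies $|\nabla v_n|\le1-\delta$ and $0\le w_n-v_n\le\delta\rho$. The functions $u_n-w_n$ are bounded in $W^{1,q}$ and vanish outside $E_n$. By Morrey's inequality,
\begin{equation}\label{close}
\|u_n-v_n\|_\infty\le\delta\rho+C|E_n|^{\frac1d-\frac1q},
\end{equation}
with $C$ independent of $t$ and $n$.

Let $R=24s/\delta$ and $H_n=\{|\sigma_n|>R\}$. Take $t$ so close to $1$ that $R>m((1-\delta/2)^2)$. Then, for large $n$, we have $|\nabla u_n|\ge1-\delta/2$ on $H_n$. Since $|\tau_n|\le3s$, on $H_n$ we obtain
\begin{align*}
(\sigma_n-\tau_n)\cdot\nabla(u_n-v_n)&\ge|\sigma_n|\big(|\nabla u_n|-1+\delta\big)-3s\big(|\nabla u_n|+1\big)\\
&\ge\big(|\nabla u_n|+1\big)\Big(\frac\delta4|\sigma_n|-3s\Big)\ge\frac\delta8|\sigma_n| .
\end{align*}
Outside $H_n$ we have $|\nabla u_n|\le1$ as soon as $n>R$, so there the left-hand side is at least $-4R$. It vanishes a.e. outside $E_n$. Therefore \eqref{dec2} with $\eta=u_n-v_n$ and \eqref{close} give
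\[
\frac\delta8\int_{H_n}|\sigma_n|\,dx\le4R\,|E_n|+8M\Big(\delta\rho+C|E_n|^{\frac1d-\frac1q}\Big).
\]
Using $|E_n|\le2M/\la$ and \eqref{lim}, we conclude that
\[
\inf_{R>0}\ \limsup_{n\to\infty}\int_{\{|\sigma_n|>R\}}|\sigma_n|\,dx\le64M\rho .
\]
Since $\rho$ is arbitrary, the sequence $\sigma_n$ is equi-integrable. So is $a_n$, because $a_n\le m_n(1/4)+2|\sigma_n|$. A subsequence of $a_n$ thus converges weakly in $L^1(\Om)$. The functional $\E$ is weakly upper semicontinuous on $L^1(\Om)$, so the limit is optimal by Lemma \ref{Laux}(i). Uniqueness follows from Lemma \ref{Laux}(iii).
\end{proof}

\section{Nonexistence of an integrable optimal coefficient}\label{snon}

All our examples come from one family of functions. Its model is the profile $x_1(1-|x'|^2)$, used for the Born--Infeld equation in \cite[Theorem 1.7]{BIMM}. We add a core of constant slope, and estimate the source one level at a time, which requires no smoothness of $\psi$.

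Let $3/4\le t\le1$, $\ell>0$ and $0\le r_0\le\ell$, with $r_0=0$ if $t=1$. Define
\begin{equation}\label{U}
U(x)=\sqrt t\,\Big(\frac\ell4-|x_1|\Big)_+(1-\varrho^2)_+,\qquad\varrho=\frac{(|x'|-r_0)_+}\ell .
\end{equation}
This function vanishes outside the cylinder $Z=\{|x_1|<\ell/4,\ \varrho<1\}$, whose closure lies in $B(0,3\ell)$. In $Z$, with $\phi=1/4-|x_1|/\ell$,
\begin{equation}\label{gradU}
|\nabla U|^2=t\big((1-\varrho^2)^2+4\phi^2\varrho^2\big)\le t-\varrho^2/2 .
\end{equation}

\begin{Lem}\label{Lex}
If $\Gamma(t)<\infty$, then $\Sigma=m(|\nabla U|^2)\nabla U$ is integrable, its divergence is a finite measure on $\RR^d$, and
\[
\ell^{-1}\|\Sigma\|_1+\|\dive\Sigma\|\le C(d)\big(r_0^{d-1}m(t)+\ell^{d-1}\Gamma(t)\big).
\]
The first term on the right is omitted if $r_0=0$.
\end{Lem}

\begin{proof}
Write $\Sigma=\int_0^{m(t)}1_{Z_r}\nabla U\,dr$, where $Z_r=\{x\in Z: m(|\nabla U|^2)>r\}$. By \eqref{inv} and \eqref{gradU}, on $Z_r$ we have
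\[
\varrho\le\varrho_r:=\min\big\{1,2(t-\psi'(r))_+\big\}^{1/2},\qquad|x'|\le R_r:=r_0+\ell\varrho_r .
\]
In particular $|Z_r|\le C\ell R_r^{d-1}$. The set $Z_r$ is a superlevel set of $|\nabla U|^2$, which is monotone in $|x_1|$ and convex in $\varrho^2$. So it meets in at most two intervals each line parallel to the $x_1$-axis, and each half-line leaving this axis orthogonally.

On a line of the first kind, $1_{Z_r}\partial_1U$ has total variation at most $C$, and it vanishes if $|x'|>R_r$. On a half-line of the second kind, parametrized by $R=|x'|$, we have
\[
R^{d-2}\,1_{Z_r}\partial_RU=-2\sqrt t\,\phi\,\varrho\,R^{d-2}\,1_{Z_r}.
\]
This function vanishes at $R=0$ and has total variation at most $C\varrho_rR_r^{d-2}$. Integrating by parts along these lines, in cylindrical coordinates, we find
\[
\|\dive(1_{Z_r}\nabla U)\|\le CR_r^{d-1}+C\ell\varrho_rR_r^{d-2}\le CR_r^{d-1}.
\]
It remains to integrate in $r$, noting that $\int_0^\infty\varrho_r^{d-1}dr\le C\,\Gamma(t)$ by \eqref{cake}.
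\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}{\rm(ii)}]
Here $\Gamma(1)<\infty$. Choose coordinates with $P=0$ and $Q=(\ell/4,0)$, and take $t=1$, $r_0=0$ in \eqref{U}. If $|P-Q|$ is small, then $B(P,3\ell)\subset\Om$ and, by Lemma \ref{Lex}, $\|\dive\Sigma\|<1$.

Suppose that $a\in L^1(\Om)$ is optimal for $f=\delta_P-\delta_Q$. Let $u$ minimize $J$, and set
\[
z=u-U,\qquad S=a\nabla u-\Sigma .
\]
By Lemma \ref{Laux}(ii) and monotonicity of subgradients, $S\cdot\nabla z\ge0$ a.e. We claim that
\begin{equation}\label{Szero}
S=0\quad\text{a.e. on }\{\nabla z=0\}.
\end{equation}
This is clear outside $Z$, where $\nabla U=0$. In $Z$ every level set of $|\nabla U|^2$ is negligible, and $h$ is differentiable on $[0,1)$ outside a countable set. So $\partial h(|\nabla U|^2)$ is a single point a.e. in $Z$, and \eqref{Szero} follows.

Since $u$ is $1$-Lipschitz and $U(P)-U(Q)=|P-Q|$, we have $z(Q)\ge z(P)$. Fix $\eta\in C^1_c(\Om)$ with $0\le\eta\le1$, $\eta(P)=0$, $\eta(Q)=1$. For $\ep>0$ let
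\[
\varphi_\ep=\frac1\ep\int_0^{z+\ep\eta}1_{(z(P),\,z(P)+\ep)}(r)\,dr .
\]
Then $\varphi_\ep\in X$, $|\varphi_\ep|\le1$ and $\varphi_\ep(Q)-\varphi_\ep(P)=1$. By Lemma \ref{Laux}(ii),
\[
\int_\Om S\cdot\nabla\varphi_\ep\,dx\le-1+\|\dive\Sigma\|<0 .
\]
On the other hand, $S\cdot\nabla z\ge0$ implies
\[
\int_\Om S\cdot\nabla\varphi_\ep\,dx\ge-\|\nabla\eta\|_\infty\int_{\{|z-z(P)|\le\ep\}}|S|\,dx .
\]
As $S$ is integrable, the last integral converges when $\ep\to0$ to the integral over $\{z=z(P)\}$, which is zero by \eqref{Szero}. This is a contradiction.
\end{proof}

\section{The level sets of the optimal coefficient}\label{slev}

In this section $\psi$ is strictly convex and $s$ is large. Then $3/4\le\psi'(s)<1$, $m(\psi'(s))=s$, and $G(s)$ is bounded away from zero. By \eqref{cake},
\begin{equation}\label{GG}
c\,G(s)\le\Gamma(\psi'(s))\le C\,G(s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
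For the upper bound, let $\|f\|\le M$ and apply Proposition \ref{Pdec} with $t=\psi'(s)$. For large $n$, \eqref{mn} and \eqref{dec1} give $m(|\nabla w_n|^2)\le3s$, hence $|\nabla w_n|^2\le\psi'(3s)$ by \eqref{inv}. Along a subsequence, $w_n$ converges uniformly to a function $w$ with the same gradient bound, and $u_n$ converges uniformly to a minimizer $u$ of $J$.

Every point of $\{u\ne w\}$ belongs to $E_n$ for large $n$, so $|\{u\ne w\}|\le2M/\la$ by Fatou's lemma. Almost everywhere on $\Om\cap\{u=w\}$ we have $a_f=m(|\nabla w|^2)\le3s$. By \eqref{lam} and \eqref{GG},
\begin{equation}\label{upper}
\big|\{a_f\ge4s\}\big|\le\frac{2M}\la\le\frac{C\,M^{d/(d-1)}}{s\,G(s)^{1/(d-1)}} .
\end{equation}

For the lower bound, let $\ep>0$ and take in \eqref{U}
\[
t=\psi'(s),\qquad r_0=\ep\,s^{-\frac1{d-1}},\qquad\ell=\ep\,\Gamma(t)^{-\frac1{d-1}} .
\]
Then $r_0\le\ell$ because $\Gamma(t)\le s$, and $\ell\le C\ep$. So, for small $\ep$, a translate of $B(0,3\ell)$ lies in $\Om$, and we place $U$ there. By Lemma \ref{Lex}, $f=-\dive\Sigma$ satisfies $\|f\|\le C\ep^{d-1}$.

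The field $\Sigma$ is integrable, so $\int\Sigma\cdot\nabla v\,dx=\int v\,df$ for all $v\in X$. It is also a subgradient of $\frac12h(|\cdot|^2)$ at $\nabla U$. Hence $U$ minimizes $J$, and $a_f=m(|\nabla U|^2)$ by Lemma \ref{Laux}(iii). In particular $a_f=s$ on the core $\{|x_1|<\ell/4,\ |x'|<r_0\}$, and
\begin{equation}\label{lower}
\big|\{a_f\ge s\}\big|\ge\frac\omega2\,\ell\,r_0^{d-1}\ge\frac{c\,\ep^d}{s\,G(s)^{1/(d-1)}} .
\end{equation}
We conclude by fixing $\ep$ small, independently of $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cpow}]
Condition \eqref{cond} holds, so the optimal coefficient is $a_f$ by Theorem \ref{T1}. We have $\psi'(s)-\psi'(r)\le Cr^{-\gamma}$ for $s_0\le r\le s$. For a small fixed $\alpha>0$ and large $s$, we also have $\psi'(s)-\psi'(r)\ge s^{-\gamma}$ when $s_0\le r\le\alpha s$. Thus $G(s)$ is comparable to $s^{1-\gamma(d-1)/2}$, and $s\,G(s)^{1/(d-1)}$ is comparable to $s^p$. Now \eqref{upper} gives $a_f\in L^{p,\infty}(\Om)$.

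For the example, let $U_j$ and $\Sigma_j$ be given by the previous construction with $s=2^j$ and $\ep=j^{-2}$, for $j\ge j_0$. The corresponding lengths satisfy $\ell_j\le Cj^{-2}$, so for large $j_0$ the supports can be placed in disjoint balls of $\Om$. By Lemma \ref{Lex}, $\sum_j\Sigma_j$ is integrable and $f=-\sum_j\dive\Sigma_j$ is a finite measure. As before, $\sum_jU_j$ minimizes $J$, and \eqref{lower} gives
\[
\big|\{a_f\ge2^j\}\big|\ge c\,j^{-2d}\,2^{-jp}\qquad\text{for all }j\ge j_0 .
\]
Hence $a_f\notin L^r(\Om)$ for every $r>p$.
\end{proof}

\end{document}
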